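# A tractable copula for full-range tail dependence in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A bivariate copula has full-range tail dependence if its parameters can move each tail through all degrees of asymptotic independence and asymptotic dependence. Hua (2026) found such a copula with a closed-form density and proposed vines built from it for higher dimensions. We show that these vines lose the full-range property already in dimension three, and we construct a family that has it in every dimension $d$. The *full-range factor* (FRF) copula has an elementary density, is closed under margins and reflections, and is analytic in its parameters. It attains every nondegenerate compatible assignment of tail orders and tail dependence coefficients to all subsets of the variables in all corners. Any $N$ tail orders of an arbitrary copula, truncated at their values under independence, are matched exactly with at most $N+2d$ factors. The corresponding tail dependence coefficients are matched to any relative accuracy. For $d\ge3$ the model is identifiable and has nonsingular Fisher information, also where a group of variables changes its dependence class. A blocked version approximates all pairwise coefficients from a threshold that does not depend on $d$.

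## 1. Introduction

In multivariate data, some pairs of variables are asymptotically dependent, others show only intermediate tail dependence, and the pattern often differs between the lower and upper tails. A useful model should allow all such patterns and have a likelihood that can be evaluated.

For two variables, the GGEE copula (Hua, 2017) and the PPPP copula (Su and Hua, 2017) cover the full range in both tails. The FRA1 copula of Hua (2026) does so with a closed-form density, although its likelihood is nonregular where the dependence class changes. Its Archimedean extension gives all pairs the same tails. The spatial model of Huser and Wadsworth (2019) has a smooth transition between the classes, but all pairs share one class and the likelihood requires numerical integration. Latent-variable models such as that of Hazra, Huser and Bolin (2025) let the class vary with distance, but have no closed-form copula density. The attainable tail dependence coefficients are described by Schlather and Tawn (2002) and, for all corners together, by Milek (2026). We know of no earlier family with an elementary density that covers the joint range of tail orders and tail dependence coefficients.

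Our construction is a distorted mixture in the sense of Li, Yuen and Yang (2014). It also uses two established ideas: mixtures produce hidden regular variation (Maulik and Resnick, 2004), and discrete spectral measures approximate arbitrary ones (see Fougères, Mercadier and Nolan, 2013). The new ingredient is the distortion

$$G_a(u)=\frac{au}{1+au-u^a},\qquad a\in\mathbb R .$$

A positive loading $a$ gives a factor a share of a variable's tail. A negative loading raises the tail order instead. The formula is analytic across $a=0$, where two powers compete as they do in the model of Huser and Wadsworth. The resulting copula has the following properties.

1. (Flexibility) All groups of variables have their own tail orders and tail dependence coefficients, and these exhaust the compatible range up to its degenerate boundary (Theorem 1).
2. (Closed form) With $K$ factors, the density and each marginal density take $O(Kd)$ elementary operations.
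3. (Parsimony) For all four corners of all pairs, $2d^2$ factors suffice, and this order is necessary.
4. (Regularity) Standard likelihood theory holds at the transitions between dependence classes (Theorem 2).

Sections 1.1 and 1.2 fix notation. Section 2 defines the copula, Section 3 gives its dependence properties, and Section 4 treats estimation. Section 5 shows that two natural alternatives fail and gives the dimension-free threshold. Section 6 concludes. The proofs are in the appendices.

### 1.1 Full-range tail dependence

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Let $t_-(u)=u$ and $t_+(u)=1-u$ be the distances from $u$ to the ends of $[0,1]$. A *direction* is a vector $x\in\mathbb R^d\setminus\{0\}$, with support $S(x)$. For $U\sim C$ put $T_i=t_{\operatorname{sgn}x_i}(U_i)$ and, when the limits exist,

$$\kappa(x)=\lim_{u\downarrow0}\frac{\log \mathbb P\{T_i\le u^{|x_i|},\ i\in S(x)\}}{\log u},\qquad 
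\lambda(x)=\lim_{u\downarrow0}\frac{P_x(u)}{u},$$

where $P_x(u)=\mathbb P\{T_i\le u|x_i|,\ i\in S(x)\}$. These are the directional tail order of Wadsworth and Tawn (2013) and the tail dependence function of Joe, Li and Nikoloulopoulos (2010). Always $\kappa(x)\ge\|x\|_\infty$, with equality if $\lambda(x)>0$. Independence gives $\kappa(x)=\|x\|_1$.

A *corner* is a direction $\sigma\in\{-1,0,1\}^d$, and $|\sigma|$ is the size of its support. Then $\kappa_\sigma=\kappa(\sigma)$ is the tail order of Hua and Joe (2011), and $\lambda_\sigma=\lambda(\sigma)$ is the tail dependence coefficient. Write $\tau\succeq\sigma$ if $\tau$ agrees with $\sigma$ on $S(\sigma)$. We call a *profile* $(\kappa_\sigma,\lambda_\sigma)_\sigma$ *compatible* if

- **(P1)** $1\le\kappa_\sigma\le|\sigma|$, and $\kappa_\sigma\le\kappa_\tau$ when $\tau\succeq\sigma$;
- **(P2)** $\lambda_\sigma=\sum_{\tau\succeq\sigma}m_\tau$ with all $m_\tau\ge0$, and $\lambda_\sigma=1$ when $|\sigma|=1$;
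- **(P3)** $\kappa_\sigma=1$ when $\lambda_\sigma>0$.

The bound $\kappa_\sigma\le|\sigma|$ extends the convention $\kappa\in[1,2]$ of the bivariate definition. The other conditions hold for every copula whose limits exist. Indeed, $m_\tau$ is the limit of $u^{-1}$ times the probability that the pattern of coordinates within $u$ of an endpoint is exactly $\tau$.

A compatible profile is *nondegenerate* if $m_\sigma>0$ whenever $\lambda_\sigma>0$. This is the analogue of $\lambda<1$ for FRA1. Every compatible profile is a limit of nondegenerate ones with the same tail orders and the same zeros of $\lambda$. To see this, mix $m$ with masses that satisfy (P2) and are positive exactly where $\lambda_\sigma>0$. We say that a family has *full-range tail dependence in dimension $d$* if it attains all nondegenerate compatible profiles.

### 1.2 The Clayton copula

For $\theta>0$, the Clayton copula $(\sum_i v_i^{-\theta}-d+1)^{-1/\theta}$ has density

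$$c_\theta(v)=\prod_{j=0}^{d-1}(1+j\theta)\,\prod_{i=1}^d v_i^{-1-\theta}\,\Big(\sum_i v_i^{-\theta}-d+1\Big)^{-d-1/\theta}.$$

It is the law of $V_i=(1+E_i/Z)^{-1/\theta}$, where the $E_i$ are standard exponential, $Z$ is Gamma with shape $1/\theta$ and scale one, and all are independent (Marshall and Olkin, 1988).

## 2. The FRF copula

### 2.1 The construction

For $a\in\mathbb R$ and $0<u<1$, let

$$\varphi_a(u)=\int_u^1r^{a-1}\,dr=\frac{1-u^a}{a},\qquad G_a(u)=\frac{u}{u+\varphi_a(u)},\qquad g_a(u)=G_a'(u)=\frac{\varphi_a(u)+u^a}{\{u+\varphi_a(u)\}^2},$$

with $\varphi_0(u)=-\log u$. The parameters are $\theta>0$ and, for each factor $k=1,\dots,K$, a weight $w_k>0$, signs $s_{ik}\in\{-,+\}$ and loadings $a_{ik}\in\mathbb R$, $i=1,\dots,d$. Put

$$v_{ik}(u)=G_{a_{ik}}(t_{s_{ik}}(u)),\qquad g_{ik}(u)=g_{a_{ik}}(t_{s_{ik}}(u)).$$

The parameters are *admissible* if $\sup_u\sum_kw_kg_{ik}(u)<1$ for every $i$. In that case define

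$$w_0=1-\sum_kw_k,\qquad h_i=\frac{1-\sum_kw_kg_{ik}}{w_0},\qquad H_i(u)=\int_0^uh_i .$$

Each $H_i$ is a linear combination of $1$, $u$ and the $v_{ik}$. Finally, let $b$ be a polynomial copula density that is positive on $[0,1]^d$. The default is $b\equiv1$. The FRF density is

$$c(u)=w_0\,b\big(H_1(u_1),\dots,H_d(u_d)\big)\prod_ih_i(u_i)+\sum_{k=1}^Kw_k\,c_\theta\big(v_{1k}(u_1),\dots,v_{dk}(u_d)\big)\prod_ig_{ik}(u_i).\tag{1}$$

**Proposition 1.** *For admissible parameters, (1) is a positive copula density. For fixed signs it is real analytic jointly in $u\in(0,1)^d$ and $(w,a,\theta)$. The admissible set is open and contains all parameters such that*

$$\sum_kw_k(2+a_{ik}^-)+\sum_{k:\,s_{ik}=s}w_ka_{ik}^+<1\qquad\text{for all } i \text{ and } s.\tag{2}$$

*The family is closed under taking margins, permuting coordinates and reflecting any coordinates.*

The proof is in Appendix A. A margin is obtained by deleting rows of $(s_{ik},a_{ik})$ and taking the corresponding margin of $b$.

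### 2.2 Closed-form status of the FRF copula

**Table 1.** Closed-form status, with operation counts for $b\equiv1$.

| Quantity | Status |
|---|---|
| Joint or marginal density | Elementary, $O(Kd)$ |
| $h$-function of one variable given any others | Elementary, $O(Kd)$ |
| Bivariate CDF and Blomqvist's beta | Elementary, $O(K)$ |
| Joint CDF | Elementary, by inclusion–exclusion over the signs $+$ |
| $\kappa(x)$ and $\lambda(x)$ | Elementary, $O(Kd)$ |
| Inverse $h$-function, simulation | Scalar monotone root finding |

## 3. Dependence properties

For a direction $x$, let $I_k(x)$ be the set of $i\in S(x)$ with $s_{ik}=\operatorname{sgn}x_i$, and let $J_k(x)=S(x)\setminus I_k(x)$.

**Proposition 2.** *For every FRF copula and every direction $x$,*

$$\kappa(x)=\min\Big\{\|x\|_1,\ \min_ke_k(x)\Big\},\qquad e_k(x)=\big(1+\theta|J_k(x)|\big)\max_{i\in I_k(x)}(1+a_{ik}^-)|x_i|+\sum_{j\in J_k(x)}|x_j|,\tag{3}$$

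*where an empty maximum is zero. If $|S(x)|\ge2$, then*

$$\lambda(x)=\sum_{k:\,J_k(x)=\emptyset}\Big\{\sum_{i\in S(x)}\big(w_ka_{ik}^+|x_i|\big)^{-\theta}\Big\}^{-1/\theta},\tag{4}$$

*where a term is zero if one of its loadings is nonpositive.*

The proof is in Appendix B. For a corner $\sigma$ with $|\sigma|\ge2$, set

$$\mu_\sigma=\max_{k:\,J_k(\sigma)=\emptyset}\ \min_{i\in S(\sigma)}a_{ik},$$

with $\mu_\sigma=-\infty$ if there is no such $k$. Then $\lambda_\sigma>0$ exactly when $\mu_\sigma>0$. For pairs, and for all corners when $\theta\ge d$,

$$\kappa_\sigma=\min\{|\sigma|,\ \max(1,1-\mu_\sigma)\}.$$

Thus $\mu_\sigma$ plays, for each group and each corner, the role of the upper-tail parameter of FRA1.

The following is our main result. It is proved in Appendix C.

**Theorem 1.** *Let $d\ge2$ and $0<\varepsilon<1$.*

*(a) Every nondegenerate compatible profile is the exact profile of an FRF copula with one factor for each corner of size at least two.*

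*(b) Let $C_0$ be any $d$-variate copula, and let $\mathcal A$ be a set of $N$ directions at which its limits $\kappa_0$ and $\lambda_0$ exist. There is an FRF copula with $K\le N+2d$ such that*

$$\kappa(x)=\min\{\kappa_0(x),\|x\|_1\},\qquad(1-\varepsilon)\lambda_0(x)\le\lambda(x)\le\lambda_0(x),\qquad x\in\mathcal A .$$

*In both parts one may take $b\equiv1$. Alternatively, the FRF density can be chosen within $\varepsilon$ in $L^1$ of any prescribed copula density.*

**Remark 1.** The four corners of all pairs give $N=2d(d-1)$, so $K\le2d^2$ and the density costs $O(d^3)$ operations. The order $d^2$ cannot be reduced. The variables with sign $-$ and positive loading on one factor are pairwise lower tail dependent. A complete bipartite pattern of lower tail dependence therefore needs one factor per edge, and it can have $\lfloor d^2/4\rfloor$ edges.

**Remark 2.** Deciding whether given pairwise coefficients are compatible is NP-hard (Janßen, Neblung and Stoev, 2023). The FRF parametrization avoids this problem, since all parameters used for Theorem 1 satisfy the $2d$ inequalities (2).

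## 4. Maximum likelihood estimation

Call $(s_{ik},a_{ik})_{i\le d}$ the $k$th *column*. Equal columns can be merged by adding their weights, so we assume that the columns are distinct. No other restriction is needed. In particular, loadings may be zero and $K$ may exceed $d$.

**Theorem 2.** *Let $d\ge3$ and $K\ge1$, fix $b$, and consider admissible parameters with distinct columns.*

*(a) The density determines $K$, $\theta$, and the columns with their weights, up to order.*

*(b) For fixed signs, the model is differentiable in quadratic mean in $\vartheta=(w,a,\theta)$. Its Fisher information $\mathcal I(\vartheta)$ is finite, continuous and positive definite.*

*(c) Let $\hat\vartheta_n$ maximize the likelihood of $n$ independent observations from the copula over a compact set of such parameters. If this set has the true value $\vartheta$ in its interior and contains no other relabelling of it, then $\sqrt n(\hat\vartheta_n-\vartheta)\to N(0,\mathcal I(\vartheta)^{-1})$ in distribution.*

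The proof is in Appendix D. Each finite $\mu_\sigma$ is Lipschitz in the loadings, so its estimate is $\sqrt n$-consistent. Declaring asymptotic dependence when $\hat\mu_\sigma>n^{-1/4}$ therefore recovers the classes of all groups with probability tending to one. If $\mu_\sigma$ is attained at a single loading, then $\hat\mu_\sigma$ is asymptotically normal. An ordinary one-sided Wald test then tests asymptotic independence against asymptotic dependence.

## 5. Full-range tail dependence in high dimensions

### 5.1 Vines and correlation matrices

One might try to extend a bivariate full-range family through a vine, or by indexing its pairs with a correlation matrix. The next result limits both approaches.

**Proposition 3.** *(a) Let $d\ge3$. Consider any regular vine whose first tree consists of FRA1 copulas, possibly rotated, with arbitrary copulas in the later trees. It cannot make $U_1$ lower tail dependent with every other variable while the other pairs have lower tail dependence coefficient zero. The same holds for the upper tail.*

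*(b) Let $C_\rho$, $-1<\rho<1$, be bivariate copulas with lower tail dependence coefficients $f(\rho)$. Suppose that every positive definite correlation matrix $(\rho_{ij})$, of any size, admits a copula with margins $C_{\rho_{ij}}$. Then $f$ vanishes identically or has only isolated zeros. In neither case does $(C_\rho)$ have full-range lower tail dependence.*

The pattern in (a) occurs in nondegenerate compatible profiles: put mass $1/d$ on the lower corner of each pair $\{1,j\}$ and the remaining mass on singletons. So FRA1 vines do not have full range for any $d\ge3$.

### 5.2 A threshold that does not depend on the dimension

In (1) only one factor acts at a time. The level at which the limits become visible may therefore shrink as $d$ grows. We avoid this by letting disjoint groups be extreme together.

A *blocked FRF copula* chooses a regime $k$ with probability $w_k$, where $\sum_kw_k=1$. In regime $k$ some variables are *active*, and these are partitioned into blocks. Each block has the law of a factor in (1) on those variables, with signs $s_{ik}$ and loadings $a_{ik}$. An inactive variable $i$ has density proportional to

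$$1-\sum_{k:\ i\text{ active}}w_kg_{ik}(u),\tag{5}$$

which we require to be bounded away from zero. Given the regime, the blocks and the inactive variables are independent.

The integral of (5) is the probability that $i$ is inactive, so the margins are uniform. With $K$ regimes the density is elementary and costs $O(Kd)$ operations. The family is again closed under margins.

**Theorem 3.** *Let $0<\varepsilon<1$, and let $C_0$ be any $d$-variate copula whose pairwise limits exist. There is a blocked FRF copula with at most $2d^2+1$ regimes such that, for every corner with $|\sigma|=2$,*

$$\kappa(\sigma)=\min\{\kappa_0(\sigma),2\},\qquad(1-\varepsilon)\lambda_0(\sigma)\le\lambda(\sigma)\le\lambda_0(\sigma),$$

$$\Big|\frac{P_\sigma(u)}u-\lambda_0(\sigma)\Big|\le\varepsilon\qquad\text{for all }0<u\le\varepsilon^2/100 .$$

Proposition 3 and Theorem 3 are proved in Appendix E.

**Remark 3.** Blocks also give stationary random fields on $\mathbb R^2$. With probability $w_j$, $j=1,\dots,J$, tile the plane by squares of side $\ell_j$ with a uniform random shift. Take the tiles as blocks, with sign $+$ and loading $a_j$, and assume $\sup_u\sum_jw_jg_{a_j}(u)<1$. With the remaining probability no site is active. The calculation in Appendix B gives, at lag $z\neq0$,

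$$\lambda_U(z)=2^{-1/\theta}\sum_jw_ja_j^+\prod_{r=1}^2\Big(1-\frac{|z_r|}{\ell_j}\Big)^+,\qquad\kappa_U(z)=\min\Big\{2,\min_{j:\,\|z\|_\infty<\ell_j}(1+a_j^-)\Big\}.$$

The field can thus be asymptotically dependent at short range and have increasing tail order beyond it. For each $j$, the shifts induce at most $d^2$ partitions of $d$ sites, and their probabilities are areas of rectangles. The full likelihood is therefore elementary and has polynomial cost.

## 6. Concluding remarks

An elementary likelihood can be combined with full-range tail dependence for all groups of variables at once, and with regular inference at the transitions.

The results have limits. Tails lighter than under independence are not covered, and slowly varying factors are not matched. Degenerate profiles are only approximated. The uniform threshold in Theorem 3 concerns the coefficients, not the onset of the tail orders. Theorem 2 treats the unblocked family with known margins, and its asymptotic part fixes the number of factors and their signs. Choosing these from data is left open.

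## Appendix A. Proof of Proposition 1

**Lemma 1.** *Write $L=\log(1/u)$. Each $G_a$ is an increasing bijection of $(0,1)$, and:*

1. *$G_a(u)/u\to a^+$ and $\log G_a(u)/\log u\to1+a^-$ as $u\downarrow0$;*
2. *$g_a\le2-a$ for $a\le1$, and $g_a(u)\le\min(a,1/u)$ for $a\ge1$;*
3. *$(a,u)\mapsto g_a(u)$ extends continuously to $\mathbb R\times[0,1]$, with $g_a(1)=1$;*
4. *$0<\partial_a\log G_a\le L$ and $|\partial_a\log g_a|\le2L$.*

*Proof.* The odds $u/\varphi_a(u)$ increase from $0$ to $\infty$. As $u\downarrow0$, $G_a(u)$ is asymptotic to $au$, $u/L$ or $|a|u^{1-a}$ according as $a$ is positive, zero or negative. This gives (1).

For $a\le1$ we have $u+\varphi_a\ge1$ and $\varphi_a+u^a=1+(1-a)\varphi_a$, so $g_a\le2-a$. For $a\ge1$ we have $u^a\le u$, so $g_a\le1/(u+\varphi_a)$. Also $a(u+\varphi_a)=1+au-u^a\ge1$. This gives (2).

With $r=1/\varphi_a$,

$$g_a=\frac{r^2+(1-a)r}{(1+ur)^2},\qquad|r-a^+|=\frac{|a|}{e^{|a|L}-1}\le\frac1L .$$

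This gives joint continuity at $u=0$. Continuity at $u=1$ is clear, which proves (3). Finally, (4) follows from $0<-\partial_a\varphi_a\le L\varphi_a$ and $\partial_au^a=-Lu^a$. ∎

*Proof of Proposition 1.* Integrating the admissibility condition gives $w_0>0$, and each $h_i$ is a positive probability density. The terms of (1) are $w_0$ and $w_k$ times probability densities whose $i$th margins are $h_i$ and $g_{ik}$. Since $w_0h_i+\sum_kw_kg_{ik}=1$, the margins of $c$ are uniform.

Analyticity follows from the integral defining $\varphi_a$, and openness from Lemma 1(3). By Lemma 1(2),

$$g_a(u)\le2+a^-+a^+\mathbf 1\{u<1/2\},$$

so (2) implies admissibility. Margins of Clayton copulas are Clayton copulas with the same $\theta$, and the class of densities $b$ is closed under margins, permutations and reflections. Reflecting coordinate $i$ reverses the signs in row $i$. The closure properties follow. ∎

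## Appendix B. Proof of Proposition 2

Let $V$ be a Clayton vector, and let $I,J$ be disjoint index sets. Put $Q=1+\sum_{i\in I}(v_i^{-\theta}-1)$ and $\eta_j=(1-y_j)^{-\theta}-1$. Conditioning on $Z$ and rescaling the Gamma integral gives

$$\mathbb P\{V_i\le v_i\ (i\in I),\ V_j>1-y_j\ (j\in J)\}=Q^{-1/\theta}\,\mathbb E\prod_{j\in J}\big(1-e^{-Z\eta_j/Q}\big).$$

As the $y_j$ tend to zero, the expectation is asymptotic to $\mathbb E Z^{|J|}\prod_j(\theta y_j/Q)$, uniformly in $Q\ge1$. Moreover, $Q^{-1/\theta}$ is within a constant factor of $\min_Iv_i$, read as $1$ if $I$ is empty. The probability is therefore within constant factors of

$$\Big(\min_{i\in I}v_i\Big)^{1+\theta|J|}\prod_{j\in J}y_j .\tag{6}$$

For factor $k$ and the event defining $\kappa(x)$, take $I=I_k(x)$, $J=J_k(x)$ and

$$v_i=G_{a_{ik}}(u^{|x_i|}),\qquad y_j=1-G_{a_{jk}}(1-u^{|x_j|})\sim u^{|x_j|}.$$

By Lemma 1, (6) equals $u^{e_k(x)+o(1)}$. The first term of (1) lies between positive constants, so it contributes a quantity of order $u^{\|x\|_1}$. This proves (3).

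Now consider $P_x(u)$ with $|S(x)|\ge2$. The first term of (1) contributes $O(u^2)$, and by (6) so does each factor with $J_k(x)\ne\emptyset$. Any other factor contributes $w_kQ^{-1/\theta}$, with $v_i=G_{a_{ik}}(u|x_i|)$. Since $v_i/u\to a_{ik}^+|x_i|$, we obtain (4). ∎

## Appendix C. Proof of Theorem 1

For a direction $x$, define

$$f_x(y)=\min_{i\in S(x)}(x_iy_i)^+ .$$

This function is continuous and positively homogeneous. It is positive exactly when $y$ has the signs of $x$ on $S(x)$.

**Lemma 2.** *Let $\mathcal A$ be a finite set of directions, and let*

$$M=\max_{x\in\mathcal A}\frac{\|x\|_1}{\min_{i\in S(x)}|x_i|},\qquad\theta\ge M .$$

*Let $p^1,\dots,p^n\in\mathbb R^d$ satisfy $\sum_k(\pm p_i^k)^+<1$ for each $i$ and both signs. Let $\kappa^*$ satisfy $\|x\|_\infty\le\kappa^*(x)\le\|x\|_1$ on $\mathcal A$, and suppose that for $x,y\in\mathcal A$:*

*(i) $\kappa^*(x)=\|x\|_\infty$ if $f_x(p^k)>0$ for some $k$;*

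*(ii) $\kappa^*(x)\le\kappa^*(y)\max_{i\in S(x)}x_i/y_i$ if $f_x(y)>0$.*

*Let $\mathcal A_0=\{y\in\mathcal A:f_y(p^k)=0\text{ for all }k\}$. For every $b$ and all small $w>0$, there is an FRF copula with $n+|\mathcal A_0|$ factors, each of weight $w$, such that $\kappa=\kappa^*$ on $\mathcal A$ and*

$$\lambda(x)=\sum_{k:\,f_x(p^k)>0}\Big(\sum_{i\in S(x)}|p_i^kx_i|^{-\theta}\Big)^{-1/\theta},\qquad|S(x)|\ge2.\tag{7}$$

*Proof.* For each $p^k$, take a factor with signs $\operatorname{sgn}p_i^k$ and loadings $|p_i^k|/w$ on the support of $p^k$. For each $y\in\mathcal A_0$, take a factor with signs $\operatorname{sgn}y_i$ and loadings $1-\kappa^*(y)/|y_i|\le0$ on $S(y)$. Off these supports use the loading $-M$ and either sign. The negative parts of the loadings do not depend on $w$, so (2) holds for small $w$. Formula (7) is then (4).

Fix $x\in\mathcal A$. If $J_k(x)\neq\emptyset$, or if $S(x)$ is not contained in the support used for factor $k$, then $e_k(x)\ge\|x\|_1$ by the choice of $M$ and $\theta$. Otherwise there are two cases. A factor coming from $p^k$ has $e_k(x)=\|x\|_\infty=\kappa^*(x)$ by (i). A factor coming from $y$ has

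$$e_k(x)=\kappa^*(y)\max_{i\in S(x)}x_i/y_i\ge\kappa^*(x)$$

by (ii). So every term in (3) is at least $\kappa^*(x)$. Equality is attained by the factor coming from $y=x$ if $x\in\mathcal A_0$, and by one coming from some $p^k$ otherwise. ∎

**Part I: proof of (a).** Let $\Delta=\{\sigma:\lambda_\sigma>0\}$. The triangular system

$$|\sigma|^{1/\theta}\lambda_\sigma=\sum_{\tau\succeq\sigma}m^\theta_\tau$$

has a unique solution. It vanishes off $\Delta$, because $\sigma\notin\Delta$ and $\tau\succeq\sigma$ imply $\tau\notin\Delta$. It tends to $m$ as $\theta\to\infty$. By nondegeneracy we may fix $\theta\ge d$ with $m^\theta>0$ on $\Delta$.

Apply Lemma 2 with $\mathcal A$ the corners of size at least two, $\kappa^*(\sigma)=\kappa_\sigma$, and the vectors $m_\tau^\theta\tau$ for $\tau\in\Delta\cap\mathcal A$. Each sum $\sum_k(\pm p_i^k)^+$ equals $1-m^\theta_\sigma<1$ for a singleton $\sigma$. Conditions (i) and (ii) follow from (P3) and (P1), and $\mathcal A_0=\mathcal A\setminus\Delta$. By (7), the coefficient at $\sigma$ is $|\sigma|^{-1/\theta}\sum_{\tau\succeq\sigma}m_\tau^\theta=\lambda_\sigma$.

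**Part II: a spectral measure for $C_0$.** We have not assumed that $C_0$ is regularly varying, so we average over levels. Let $U\sim C_0$. Put $Y_i=-1/U_i$ if $U_i<1/2$, and $Y_i=1/(1-U_i)$ otherwise. With $R=\|Y\|_\infty$ we have $\mathbb P(R>r)\le2d/r$. For small $u$, the probability $P_x(u)$ under $C_0$ equals $\mathbb P\{f_x(Y)\ge1/u\}$.

The measures

$$\nu_T(\cdot)=\frac{\mathbb E[R;\ R\le T,\ Y/R\in\cdot\,]}{\log T}$$

on the unit sphere of $\|\cdot\|_\infty$ have bounded mass as $T\to\infty$. Let $\nu$ be a weak limit point. With $q=1+\|x\|_\infty$,

$$\big|f_x(Y)\mathbf 1\{R\le T\}-\min\{f_x(Y),T\}\big|\le qT\,\mathbf 1\{R>T/q\},$$

and the right side has bounded expectation. Hence

$$\int f_x\,d\nu_T=\frac1{\log T}\int_0^T\mathbb P\{f_x(Y)\ge r\}\,dr+o(1).$$

It follows that $\int f_x\,d\nu=\lambda_0(x)$ whenever $\lambda_0(x)$ exists. For the $2d$ signed unit vectors this integral is $1$.

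**Part III: proof of (b).** If $\lambda_0(x)=0$, then $f_x$ vanishes on the support of $\nu$. Apply Carathéodory's theorem for cones, on this compact support, to the remaining $f_x$ with $x\in\mathcal A$ and to those of the signed unit vectors. By homogeneity we obtain vectors $q^1,\dots,q^n$ with

$$n\le2d+\#\{x\in\mathcal A:\lambda_0(x)>0\},\qquad\sum_kf_x(q^k)=\lambda_0(x)\ \ (x\in\mathcal A),\qquad\sum_k(\pm q_i^k)^+=1 .$$

Apply Lemma 2 with $p^k=(1-\varepsilon/2)q^k$ and $\kappa^*(x)=\min\{\kappa_0(x),\|x\|_1\}$. Condition (i) holds because $f_x(p^k)>0$ implies $\lambda_0(x)>0$. For (ii), let $\gamma=\max_{S(x)}x_i/y_i$. The event defining $\kappa_0(x)$ at level $u$ contains the event defining $\kappa_0(y)$ at level $u^\gamma$. Hence $\kappa_0(x)\le\gamma\kappa_0(y)$, and also $\|x\|_1\le\gamma\|y\|_1$.

Since $\mathcal A_0=\{x\in\mathcal A:\lambda_0(x)=0\}$, we have $K\le N+2d$. Each term of (7) lies between $d^{-1/\theta}f_x(p^k)$ and $f_x(p^k)$, which gives the bounds on $\lambda$ for large $\theta$. When $|S(x)|=1$ these bounds are trivial.

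**Part IV: the $L^1$ statement.** As $w\downarrow0$ in Lemma 2, we have $w_0\to1$, $h_i\to1$ in $L^1$, and $H_i(u)\to u$ uniformly. Hence $c\to b$ in $L^1$. The Bernstein copula densities (Sancetta and Satchell, 2004) of any copula density converge to it in $L^1$. This is because the underlying operators are $L^1$ contractions that converge uniformly on continuous functions. Mixing with the constant density makes them positive, which supplies $b$. ∎

## Appendix D. Proof of Theorem 2

We separate the factors by their complex singularities.

**Part I: analytic continuation.** With $t=t_{s_{ik}}(u)$, put

$$y_{ik}(u)=\frac1{v_{ik}(u)}=1+\frac{\varphi_{a_{ik}}(t)}t,\qquad\xi_{ik}=y_{ik}^\theta,\qquad N_k=1+\sum_i\{\xi_{ik}(u_i)-1\}.$$

Factor $k$ contributes $w_kA_kN_k^{-d-1/\theta}$ to (1), where $A_k$ is $\prod_i\xi_{ik}'(u_i)$ times a nonzero constant depending on $\theta$ and the signs. On $(0,1)$ we have $\xi_{ik}'\ne0$, and

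$$\xi_{ik}\to\infty\quad(t\downarrow0),\qquad\xi_{ik}=1+\theta(1-t)+O((1-t)^2)\quad(t\uparrow1).\tag{8}$$

The $y_{ik}$ are holomorphic on the universal cover of $\mathbb C\setminus\{0,1\}$. Remove their zeros, for both parameter values if two are being compared. Let $\Sigma$ be the universal cover of what remains, with a fixed lift of $(0,1)$. Then $A_k$, $N_k$, the first term of (1), and their parameter derivatives are holomorphic on $\Sigma^d$. The complement of the hypersurfaces $Z_k=\{N_k=0\}$ is connected. An identity on the real cube can therefore be continued to any point of this complement, with some choice of the branches of $\log N_k$.

Each $Z_k$ has a point where $A_k\ne0$. To find one, continue $y_{1k}$ along $t=re^{\mathrm i\omega}$, $0\le\omega\le2\pi/\theta$. As $r\downarrow0$, its ratio to its value at $t=r$ tends uniformly to $\exp\{-\mathrm i(1+a_{1k}^-)\omega\}$. Choose $r$ small and such that the arc avoids the countably many removed points and zeros of $y_{1k}'$. The argument of $\xi_{1k}$ then passes through $-\pi$, so $\xi_{1k}$ takes a negative real value. The other $\xi_{ik}$ range over $(1,\infty)$ on the real interval, so real $u_2,\dots,u_d$ can be chosen with $N_k=0$.

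Near this point the $\xi_{ik}$ are local coordinates, in which $Z_k$ is a piece of a hyperplane. Call this piece $W_k$.

**Part II: rigidity.** Suppose that $F_1,\dots,F_d$ are holomorphic on $\Sigma$ and that $\sum_iF_i(u_i)$ is constant on an open part of $W_k$. Differentiating along the hyperplane gives $dF_i/d\xi_{ik}=dF_j/d\xi_{jk}$. Since $d\ge3$, any two coordinates vary independently on $W_k$. The common value is therefore a constant $\alpha$, and by the identity theorem

$$F_i=\alpha\xi_{ik}+\beta_i\quad\text{on }\Sigma.\tag{9}$$

Now let $\tilde N=1+\sum_i(\tilde\xi_i-1)$ come from a column of either parameter value, with Clayton parameter $\tilde\theta$. Suppose that $\tilde N$ vanishes on an open part of $W_k$. By (9) and (8), the signs of the two columns agree, and $\tilde\xi_i-1=\alpha(\xi_{ik}-1)$ with $\alpha=\tilde\theta/\theta$. Then $\tilde N=1-\alpha$ on $Z_k$, so $\alpha=1$. Hence $\tilde\theta=\theta$, and the loadings agree by Lemma 1(4).

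We may therefore shrink $W_k$ so that no $\tilde N$ with a different column or a different Clayton parameter vanishes on it.

**Part III: identifiability.** Suppose that two parameter values give the same density. In the difference of the two expressions, collect the terms with the same column and the same Clayton parameter. Continue the identity towards a point of $W_k$ along a curve on which $N_k\downarrow0$. Only the multiple of $A_kN_k^{-d-1/\theta}$ can be unbounded, so its coefficient is zero. Thus column $k$ occurs in the second parameter with the same $\theta$ and the same weight. Exchanging the two parameters proves (a).

**Part IV: nonsingularity.** Let a dot denote differentiation in a direction $(\dot w,\dot a,\dot\theta)$ with zero Fisher information. Then $\dot c\equiv0$. Factor $k$ contributes

$$N_k^{-d-1/\theta}\Big[\dot w_kA_k+w_k\dot A_k+w_kA_k\Big\{\frac{\dot\theta}{\theta^2}\log N_k-\Big(d+\frac1\theta\Big)\frac{\dot N_k}{N_k}\Big\}\Big].$$

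All other contributions stay bounded as we approach a point of $W_k$, so the bracket tends to zero. Since $1/N_k$ dominates $\log N_k$, this forces $\dot N_k=0$ on $W_k$.

By (9) and (8), $\dot\xi_{ik}=\alpha(\xi_{ik}-1)$ for all $i$. Hence $\dot N_k=-\alpha$ on $W_k$, so $\alpha=0$ and $\dot\xi_{ik}\equiv0$. Now (8) gives $\dot\theta=0$, and Lemma 1(4) gives $\dot a_{ik}=0$. The bracket reduces to $\dot w_kA_k$, so $\dot w_k=0$. This holds for every $k$, so the direction is zero.

**Part V: the likelihood.** Let $m(u)=1+\sum_i|\log\{u_i(1-u_i)\}|$. Locally uniformly in the parameters, the logarithm of each term of (1) has parameter gradient $O(m)$. For the factors this follows from Lemma 1(4), the identity $G_1(u)=u$, and $1\le\xi_{ik}\le N_k\le\sum_j\xi_{jk}$. For the first term we also use Lemma 1(3), which keeps the $g_{ik}$ bounded and the $h_i$ bounded below. The score of $c$ is a convex combination of these gradients, so it is $O(m)$.

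The function $m^2$ is bounded by a sum of integrable functions of single coordinates, whose integrals are the same under every copula. The generalized dominated convergence theorem therefore shows that $\mathcal I$ is finite and continuous. A positive density that is continuously differentiable in the parameter and has continuous information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). With Part IV, this proves (b).

The envelope $m$ also gives a uniform law of large numbers for the log-likelihood on compact sets. With (a), this yields consistency. Differentiability in quadratic mean, a square-integrable local Lipschitz bound, nonsingular information and consistency together imply (c) (van der Vaart, 1998, Theorem 5.39). ∎

## Appendix E. Additional proofs

*Proof of Proposition 3(a).* The argument is related to the propagation of tail dependence in Joe, Li and Nikoloulopoulos (2010). The first tree has an edge at variable $1$, say $\{1,2\}$. FRA1 is positively quadrant dependent, so its rotations by $90$ and $270$ degrees have no lower or upper tail dependence. The edge therefore carries a dependent tail of FRA1 itself.

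By Hua (2026, Appendix C), in a dependent lower tail the generator $\psi$ is regularly varying at infinity with some index $-\alpha<0$. In a dependent upper tail, $1-\psi$ is regularly varying at zero with some index $\alpha\in(0,1)$. Accordingly, $\mathbb P(U_1\le u,U_2\le Mu)/u$ tends to

$$(1+M^{-1/\alpha})^{-\alpha}\qquad\text{or}\qquad1+M-(1+M^{1/\alpha})^{\alpha}.$$

Both expressions tend to $1$ as $M\to\infty$. Let $\lambda_{13}>0$ be the coefficient of $(U_1,U_3)$. Choose $M\ge1$ such that $\mathbb P(U_1\le u,U_2>Mu)\le\lambda_{13}u/2$ for small $u$. Then

$$\mathbb P(U_2\le Mu,\ U_3\le Mu)\ge\{\lambda_{13}/2-o(1)\}u,$$

so the coefficient of $(U_2,U_3)$ cannot be zero. Reflecting all variables gives the upper tail. ∎

*Proof of Proposition 3(b).* A matrix of tail dependence coefficients is positive semidefinite, being a limit of Gram matrices. Let $A$ be positive semidefinite with entries in $(-1,1)$. Repeat each index $n$ times and replace the diagonal by ones. The result is a positive definite correlation matrix. Testing its tail dependence matrix on vectors equal to $z_i/n$ on the copies of $i$ gives

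$$\sum_{i,j}z_iz_jf(A_{ij})+O(1/n)\ge0 .$$

Thus $f$, applied entrywise, preserves positive semidefiniteness in all sizes. By Schoenberg's theorem in the form of Rudin (1959), every such function on $(-1,1)$ is the sum of a convergent power series. So $f\equiv0$ or its zeros are isolated. Full range requires both a positive value of $f$ and uncountably many zeros, one for each tail order in $(1,2]$. ∎

*Proof of Theorem 3.* Along a sequence $u\downarrow0$, the probabilities of the exact exceedance patterns under $C_0$, divided by $u$, converge to masses $m_\tau\ge0$. These satisfy $\sum_{\tau\succeq\sigma}m_\tau=\lambda_0(\sigma)$ for $|\sigma|\le2$. Put

$$\delta=\varepsilon/10,\qquad a=1/\delta-2,\qquad\theta=1/\delta .$$

**Part I: the regimes.** Take an independent Poisson$(\delta m_\tau)$ number of copies of each corner $\tau$. Declare $i$ active if it lies in the support of exactly one copy. Active variables in the same copy form a block and inherit its signs. Then $i$ is active with a given sign with probability $\delta e^{-2\delta}$. For a corner $\sigma$ with support $\{i,j\}$, both variables lie in one block with signs $\sigma$ with probability

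$$q_\sigma=\delta\lambda_0(\sigma)e^{-\delta M_{ij}},\qquad M_{ij}=\sum_{\tau:\ \tau_i\ne0\text{ or }\tau_j\ne0}m_\tau\le4 .$$

Let $N_+$ be the number of pair corners with $\lambda_0(\sigma)>0$. By Carathéodory's theorem, all these probabilities are reproduced by a law on at most $2d+N_++1$ of the configurations of positive probability. Use them as regimes, with all loadings equal to $a$.

For each of the other $2d(d-1)-N_+$ pair corners $\sigma$, add a regime whose only block is $S(\sigma)$. Give it signs $\sigma$ and both loadings equal to $1-\min\{\kappa_0(\sigma),2\}\in[-1,0]$. Give the added regimes positive weights with total at most $\delta/3$, and multiply the earlier weights by the complementary factor $\rho\ge1-\delta/3$. There are at most $2d^2+1$ regimes.

By Lemma 1(2), $g_a(u)+g_a(1-u)\le a+2$, and the added loadings have densities at most $3$. The sum in (5) is therefore at most $e^{-2\delta}+\delta<1$. Each variable is inactive with probability at least $1-3\delta$. It follows that in every regime, every marginal density is at most $1/\delta$.

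**Part II: finite levels.** Fix a pair corner $\sigma$ and $u\le\delta^2$. The original regimes in which the pair shares a block with signs $\sigma$ contribute

$$\rho q_\sigma(2v^{-\theta}-1)^{-1/\theta},\qquad v=G_a(u)\in\Big[\frac{au}{1+au},\,au\Big],$$

to $P_\sigma(u)$. This is at most $\lambda_0(\sigma)u$, and at least

$$(1-\delta/3)\,e^{-4\delta}\,2^{-\delta}\,\frac{1-2\delta}{1+\delta}\,\lambda_0(\sigma)u\ \ge\ (1-9\delta)\lambda_0(\sigma)u .$$

The remaining contributions are bounded as follows.

- Regimes in which the two variables are independent contribute at most $u\cdot u/\delta\le\delta u$.
- The added regimes contribute at most $(\delta/3)\cdot3u=\delta u$.
- The original regimes in which one of the two variables is active with the opposite sign have total weight at most $2\delta$. By Lemma 1(2) they contribute at most $4\delta u$.

Hence $|P_\sigma(u)/u-\lambda_0(\sigma)|\le9\delta\le\varepsilon$.

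**Part III: limits.** By independence or by (6), a regime contributes $O(u^2)$ unless the pair shares a block with signs $\sigma$. If $\lambda_0(\sigma)>0$, Part II therefore gives the bounds on $\lambda(\sigma)$, and $\kappa(\sigma)=1=\kappa_0(\sigma)$. If $\lambda_0(\sigma)=0$, the only such regime is the one added for $\sigma$. By Lemma 1(1), its contribution is $o(u)$ and has order $\min\{\kappa_0(\sigma),2\}$. ∎
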